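# Affine scaling trajectories of a bounded linear program and the monotone path polytope

Claude

*Autonomous unpublished manuscript*

We study the family of all continuous trajectories of the weighted primal affine scaling vector field, with fixed weights, for a linear program with a bounded feasible set, a positive feasible point and a nonconstant objective. No nondegeneracy is assumed. We show that the limit of a trajectory is a Lipschitz function of its starting point if and only if the optimal face is a weak Minkowski summand of the feasible polytope. By averaging each trajectory over the objective values, we obtain a bi-Lipschitz homeomorphism from the uniform closure of the family onto the monotone path polytope. In particular, a monotone edge path joining the two extreme faces is a limit of trajectories if and only if it is a shadow vertex path. Finally, we show that the greatest length, in the barrier metric, of a trajectory running from an $\varepsilon$-interior point to accuracy $\varepsilon$ is $\kappa\ln(1/\varepsilon)+O(1)$, where $\kappa$ is an explicit maximum over the faces of that polytope.

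*Key words:* Linear programming, affine scaling, continuous trajectories, monotone path polytope, shadow vertex method, Minkowski summand.

## 1. Introduction

The primal affine scaling (PAS) algorithm is due to Dikin [8] and was rediscovered by Barnes [4] and by Vanderbei, Meketon and Freedman [16]. Bayer and Lagarias [5] showed that its continuous trajectories become parallel lines after a Legendre change of coordinates. Megiddo and Shub [12] extended the vector field to the boundary and showed that a limit of trajectories can visit every vertex of the Klee–Minty cube. Adler and Monteiro [1] introduced the weighted ($w$-PAS) trajectories and described them by barrier problems containing a free linear term $p^{\mathrm T}x$. They proved that every trajectory converges to an optimal solution, which in general depends on the starting point.

We ask how it depends on the starting point. Do nearby starting points have nearby limits? More generally, what space do the trajectories form as $p$ varies, and what lies on its boundary? We answer these questions for bounded feasible sets and fixed weights. The answers depend only on the polytope and the objective, and not on the weights.

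The space in question turns out to be the monotone path polytope of Billera and Sturmfels [6], whose vertices correspond to the paths of the parametric, or shadow vertex, simplex method of Gass and Saaty [9]. The closest precedents are in toric geometry. Kapranov, Sturmfels and Zelevinsky [11] related limits of torus orbits to fiber polytopes. Pir and Sottile [14] identified the Hausdorff limits of the translates of an irrational toric variety with a secondary polytope. In the language of optimization, those works concern the entropy function. We treat the logarithmic barrier, and we obtain a metric equivalence in addition to a topological one. A different link with the simplex method was found by Allamigeon, Dadush, Loho, Natura and Végh [2], who approximate each coordinate of the central path by means of a shadow vertex path. Here the shadow vertex paths themselves arise as limits of noncentral trajectories.

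In Section 2, we parametrize the trajectories by objective value. In Section 3, we prove the comparison estimates that underlie our Lipschitz bounds. In Section 4, we characterize the problems whose limit point is a Lipschitz function of the starting point. This property holds for every objective exactly when the feasible set has the normal fan of a zonotope. In Section 5, we identify the closure of the family of trajectories with the monotone path polytope and list all of its members, which completes the picture begun in [12]. In Section 6, we bound the length of a trajectory in terms of the breakpoints of one parametric linear program, and we determine the worst-case length up to an additive constant that depends on the problem and the weights. Section 7 contains some remarks.

## 2. The trajectories as functions of the objective value

In this section, we fix the notation and restate the characterization of [1] in the form that we need. Let $A$ be an $m\times n$ matrix of rank $m$, and consider the problem

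$$\min\{c^{\mathrm T}x;\ x\in P\},\qquad P=\{x;\ Ax=b,\ x\ge0\}.$$

**Assumption 2.1.** (a) $P$ is bounded and contains a strictly positive vector.

(b) $c^{\mathrm T}x$ is not constant on $P$.

Products and inverses of vectors are taken componentwise, and $X=\operatorname{diag}(x)$. Fix a weight vector $w>0$. The $w$-PAS trajectories are the solutions of

$$\dot x=-D[I-DA^{\mathrm T}(AD^2A^{\mathrm T})^{-1}AD]Dc,\qquad D=W^{-1/2}X. \tag{2.1}$$

Multiplying $c$ or $w$ by a positive number only changes the time scale, and adding $A^{\mathrm T}y$ to $c$ has no effect. Since $b\ne0$, we may therefore assume that $c^{\mathrm T}x$ has range $[0,1]$ on $P$ and that $w_j\ge1$ for all $j$. We write $\vartheta=\sum_jw_j$ and

$$P_s=\{x\in P;\ c^{\mathrm T}x=s\}.$$

Thus $P_0$ is the optimal face.

For a polytope $Q$, let $\operatorname{ri}Q$ be its relative interior and $\operatorname{lin}Q$ the subspace parallel to it. Let $h_Q(p)=\max_{y\in Q}p^{\mathrm T}y$, and let $Q^p$ be the face on which this maximum is attained. The *depth* of $y\in Q$ with respect to $p$ is $\delta(y)=h_Q(p)-p^{\mathrm T}y$.

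We call $Q$ *standard* if it is the intersection of an affine subspace with the nonnegative orthant of $\mathbb R^n$. The sets $P$ and $P_s$ and their faces are standard. For standard $Q$, let $B(Q)$ be the set of indices $j$ such that $x_j$ is not identically zero on $Q$. Sums involving $1/x_j$ will run over $B(Q)$. Let $\xi(Q,p)$ be the maximizer of

$$p^{\mathrm T}x+\sum_{j\in B(Q)}w_j\ln x_j$$

over $\operatorname{ri}Q$. The point $x=\xi(Q,p)$ is characterized by

$$p^{\mathrm T}d+\sum_j w_jd_j/x_j=0\quad\text{for all }d\in\operatorname{lin}Q. \tag{2.2}$$

Taking $d=y-x$ with $y\in Q$ gives

$$0\le\sum_jw_jy_j/x_j\le\vartheta+p^{\mathrm T}(x-y). \tag{2.3}$$

In particular,

$$\delta(x)\le\vartheta,\qquad \sum_jw_jy_j/x_j\le\vartheta+\delta(y). \tag{2.4}$$

The point $\xi(Q,p)$ depends only on the projection of $p$ onto $\operatorname{lin}Q$, and $\xi(Q,\cdot)$ is a diffeomorphism from $\operatorname{lin}Q$ onto $\operatorname{ri}Q$. By (2.2), its derivative is

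$$H(Q,p)=Z(Z^{\mathrm T}WX^{-2}Z)^{-1}Z^{\mathrm T}, \tag{2.5}$$

where the columns of $Z$ form a basis of $\operatorname{lin}Q$ and indices outside $B(Q)$ are ignored. Define the local norm and the Dikin ellipsoid by

$$\|d\|_x^2=\sum_jw_jd_j^2/x_j^2,\qquad E=\{d\in\operatorname{lin}Q;\ \|d\|_x\le1\}.$$

Then $q^{\mathrm T}H(Q,p)q=\max_{d\in E}(q^{\mathrm T}d)^2$. Since $w_j\ge1$, we have $x+E\subseteq Q$. Hence $\|H(Q,p)\|\le(\operatorname{diam}Q)^2$.

The following lemma is Theorem 3.2 of [1] in our notation. We include a short proof.

**Lemma 2.1.** *If $Q$ is standard, then $\xi(Q,Rp+q)\to\xi(Q^p,q)$ as $R\to\infty$.*

**Proof.** Let $x=\xi(Q,Rp+q)$ and fix $y\in\operatorname{ri}Q^p$. Since $p^{\mathrm T}(x-y)\le0$, relation (2.3) shows that $p^{\mathrm T}(y-x)=O(1/R)$ and $\sum_jw_jy_j/x_j=O(1)$. Every accumulation point of $x$ therefore lies in $\operatorname{ri}Q^p$. For $d\in\operatorname{lin}Q^p$ we have $p^{\mathrm T}d=0$, so (2.2) passes to the limit and identifies the accumulation point. □

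**Proposition 2.1.** *The trajectory with $x(0)=x^0\in\operatorname{ri}P$ is $x(t)=\xi(P,p-tc)$, $t\in\mathbb R$, where $p=-w(x^0)^{-1}$. Parametrized by objective value, and with its two limit points added, it is the continuous curve*

$$\gamma_p(s)=\xi(P_s,p),\qquad 0\le s\le1.$$

**Proof.** By (2.5), the right side of (2.1) equals $-H(P,q)c$ at the point $\xi(P,q)$. This gives the first statement. The objective has derivative $-c^{\mathrm T}Hc<0$ along $x(t)$. By Lemma 2.1, $x(t)$ tends to $\xi(P_0,p)$ as $t\to\infty$ and to $\xi(P_1,p)$ as $t\to-\infty$. If $c^{\mathrm T}x(t)=s$, then restricting (2.2) to $\operatorname{lin}P_s$ gives $x(t)=\xi(P_s,p)$. □

We next recall the polyhedral objects of [6]. Let $0=\nu_0<\dots<\nu_N=1$ be the objective values of the vertices of $P$, and let $\Delta=\min_i(\nu_{i+1}-\nu_i)$. The graph of $\varphi(s)=h_{P_s}(p)$ is the upper boundary of the polygon $\{(c^{\mathrm T}x,p^{\mathrm T}x);\ x\in P\}$. Thus $\varphi$ is concave, and it is affine on each interval $[\nu_i,\nu_{i+1}]$. As this holds for every $p$, we have

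$$P_{\alpha s+(1-\alpha)s'}=\alpha P_s+(1-\alpha)P_{s'}\quad\text{for }s,s'\in[\nu_i,\nu_{i+1}],\ \alpha\in[0,1]. \tag{2.6}$$

Let $\mathcal N(p)=\{t_1<\dots<t_k\}$ be the set of slopes of $\varphi$. These are the breakpoints of the function $t\mapsto h_P(p-tc)$. The faces

$$F_i=P^{p-t_ic},\qquad i=1,\dots,k,$$

form the *string* of $p$. The objective has range $[s_i,s_{i-1}]$ on $F_i$, where $1=s_0>\dots>s_k=0$, and $P_s^p=F_i\cap P_s$ for $s$ in this range. If every $F_i$ is an edge, the string is a *shadow vertex path*. This is the case for all $p$ outside finitely many proper subspaces.

The *monotone path polytope* is

$$\Sigma=\int_0^1P_s\,ds=\Big\{\int_0^1\gamma(s)\,ds;\ \gamma\text{ measurable},\ \gamma(s)\in P_s\Big\}.$$

It is a polytope by (2.6). Its support function is $\int_0^1h_{P_s}\,ds$, and its faces are $\Sigma^p=\int_0^1P_s^p\,ds$. The faces correspond to the strings, and the vertices to the shadow vertex paths [6].

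## 3. Comparison of the Dikin ellipsoids

In this section, we compare the matrices $H(Q,p)$ for different polytopes $Q$ and the same $p$. All the bounds are uniform in $p$. We write $H'\preceq H$ if $H-H'$ is positive semidefinite.

**Lemma 3.1.** *Let $Q$ and $Q'$ be standard, and suppose that $Q=\alpha Q'+K$ for some $\alpha\in(0,1]$ and some polytope $K$. Then*

$$H(Q',p)\preceq(4\vartheta^2/\alpha)^2H(Q,p).$$

**Proof.** Let $x=\xi(Q,p)$ and $C=\{y\in Q;\ \delta(y)\le1\}$. We first show that

$$\vartheta^{-1}E\subseteq C-C\subseteq4\vartheta E. \tag{3.1}$$

For $y\in C$, relation (2.4) gives $\|y\|_x\le\sum_jw_jy_j/x_j\le2\vartheta$. This proves the second inclusion. For $d\in E$, relation (2.2) gives $|p^{\mathrm T}d|\le\sqrt\vartheta$, so the points $x\pm d$ of $Q$ have depth at most $2\vartheta$. If $v\in Q^p$, the two points $v+(x\pm d-v)/(2\vartheta)$ therefore lie in $C$. Their difference is $d/\vartheta$, which proves the first inclusion.

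Define $C'$ and $E'$ from $Q'$ in the same way. For $u\in K^p$ we have $\alpha C'+u\subseteq C$. By (3.1), $\alpha\vartheta^{-1}E'\subseteq4\vartheta E$, which is the assertion. □

An inequality $H'\preceq H$ does not in general bound $\|H'q\|$ in terms of $\|Hq\|$. We shall see that it does for our matrices, because they lie in a polyhedral cone generated by matrices of rank one.

**Lemma 3.2.** *There is a finite set $\mathcal G$ of unit vectors such that the cone*

$$\mathcal K=\Big\{\sum_{g\in\mathcal G}\lambda_g\,gg^{\mathrm T};\ \lambda\ge0\Big\}$$

*contains $H(P,p)$ and $H(P_s,p)$ for all $p$ and $s$.*

**Proof.** Let $Z$ in (2.5) have $l\ge1$ columns, and put $\omega_j=w_j/x_j^2$. By the Cauchy–Binet formula, the adjugate of $Z^{\mathrm T}WX^{-2}Z$ is

$$\sum_{|I|=l-1}\Big(\prod_{j\in I}\omega_j\Big)u_Iu_I^{\mathrm T},$$

where $u_I$ is the vector of signed maximal minors of the rows $I$ of $Z$. Hence $H$ is a nonnegative combination of the matrices $(Zu_I)(Zu_I)^{\mathrm T}$. Only four subspaces have to be considered, because $\operatorname{lin}P_s$ is the same for all $s\in(0,1)$. □

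The first step in the next proof is a form of Dikin's bound for weighted least squares problems (see [15]).

**Lemma 3.3.** *There is a constant $\beta$ such that, if $H,H'\in\mathcal K$ and $H'\preceq\Gamma H$ with $\Gamma>0$, then*

$$\|H'q\|\le\beta\Gamma\|Hq\|\quad\text{for all }q.$$

**Proof.** For each $q$, the set $\{\operatorname{sgn}(g^{\mathrm T}q)g;\ g\in\mathcal G,\ g^{\mathrm T}q\ne0\}$ lies in an open half-space. Its convex hull therefore misses the origin. Only finitely many such sets occur, so all these convex hulls are at distance at least $1/\chi$ from the origin, for some $\chi>0$. It follows that

$$\sum_g\lambda_g|g^{\mathrm T}q|\le\chi\Big\|\sum_g\lambda_g\,gg^{\mathrm T}q\Big\|\quad\text{for all }\lambda\ge0\text{ and all }q. \tag{3.2}$$

We may assume that $\Gamma=1$. Let $\lambda gg^{\mathrm T}$, with $\lambda>0$, be one term in a representation of $H'$. Since $\lambda gg^{\mathrm T}\preceq H$, we can write $g=Hy$. Then $\lambda(g^{\mathrm T}y)^2\le y^{\mathrm T}Hy=g^{\mathrm T}y$, so $0\le\lambda g^{\mathrm T}y\le1$. Put

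$$\eta=\frac{\lambda g^{\mathrm T}q}{1+\lambda g^{\mathrm T}y},\qquad q'=q-\eta y.$$

Then $\lambda g^{\mathrm T}q'=\eta$ and $(H+\lambda gg^{\mathrm T})q'=Hq$. Applying (3.2) to $H+\lambda gg^{\mathrm T}$ and $q'$, we obtain $|\eta|\le\chi\|Hq\|$. Hence $\lambda|g^{\mathrm T}q|\le2\chi\|Hq\|$. Summing over the terms of $H'$ gives the lemma with $\beta=2\chi|\mathcal G|$. □

## 4. Dependence of the limit on the starting point

In this section, we study the *limit map*, which sends $x^0\in\operatorname{ri}P$ to the limit of the trajectory starting at $x^0$. This map is smooth, but it need not be uniformly continuous. For example, let $P$ be the unit simplex in $\mathbb R^3$, let the objective be $x_3$, and let the weights be equal. Then $1/x_1-1/x_2$ is constant along each trajectory. Every relative interior point of the optimal edge is thus reached from points arbitrarily close to $(0,0,1)$.

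A polytope $Q'$ is a *weak Minkowski summand* of $Q$ if $Q=\alpha Q'+K$ for some $\alpha\in(0,1]$ and some polytope $K$. By Shephard's theorem [10, Chapter 15], this holds if and only if the normal fan of $Q$ refines that of $Q'$. An equivalent condition is

$$(Q')^p\text{ is a single point whenever }Q^p\text{ is a single point}. \tag{4.1}$$

Let $Q$ be either $P$ or a level set $P_s$ with $0<s<1$, and let $Q'=P_{s'}$ with $0\le s'\le1$. Let $\Lambda:\operatorname{ri}Q\to\operatorname{ri}Q'$ send each point to the point at which its trajectory meets $Q'$. By Proposition 2.1,

$$\Lambda(\xi(Q,p))=\xi(Q',p).$$

The limit map is the case $Q=P$, $Q'=P_0$.

**Theorem 4.1.** *The following conditions are equivalent:*

(a) *$\Lambda$ is Lipschitz continuous.*

(b) *$\Lambda$ is uniformly continuous.*

(c) *$Q'$ is a weak Minkowski summand of $Q$.*

**Proof.** Assume (c). The derivative of $\Lambda$ sends $H(Q,p)q$ to $H(Q',p)q$. By Lemmas 3.1–3.3, its norm is bounded independently of $p$. Since $\operatorname{ri}Q$ is convex, (a) follows. Clearly (a) implies (b).

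Assume that (c) fails. By (4.1), there is a $p$ such that $Q^p=\{v\}$, while $(Q')^p$ contains two distinct vertices $v^1$ and $v^2$. Adding to $p$ a small multiple of a vector that exposes $v^i$ in $Q'$, we obtain $p^i$ with $Q^{p^i}=\{v\}$ and $(Q')^{p^i}=\{v^i\}$. By Lemma 2.1, the points $\xi(Q,Rp^1)$ and $\xi(Q,Rp^2)$ both tend to $v$ as $R\to\infty$. Their images under $\Lambda$ tend to $v^1$ and $v^2$. Hence (b) fails. □

**Corollary 4.1.** (a) *For every $s<\nu_1$, the limit map is Lipschitz on $\{x\in\operatorname{ri}P;\ c^{\mathrm T}x\le s\}$.*

(b) *The limit map is Lipschitz on $\operatorname{ri}P$ for every nonconstant objective if and only if $P$ has the same normal fan as a zonotope.*

**Proof.** (a) Let $x=\xi(P,p)$ have objective value $s'\le s$. By (2.6),

$$P_{s'}=(1-s'/\nu_1)P_0+(s'/\nu_1)P_{\nu_1}.$$

The Dikin ellipsoid of $P_{s'}$ at $x$ is a section of that of $P$. Lemma 3.1 therefore gives

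$$H(P_0,p)\preceq\Gamma H(P_{s'},p)\preceq\Gamma H(P,p),$$

with $\Gamma$ depending on $s$ but not on $x$. By Lemma 3.3, the derivative of the limit map is bounded on the convex set in question.

(b) Every proper face is optimal for some objective. By Theorem 4.1, the stated property means that every face of $P$ is a weak summand of $P$. Applying (4.1) to the edges and to the other faces, we see that this is equivalent to the following condition: $P^p$ is a point exactly when $p$ is orthogonal to no edge of $P$. This condition says that $P$ has the same normal fan as the sum of its edges, which is a zonotope. Conversely, if $P$ has the normal fan of a zonotope, then its edge directions are the generators of that zonotope, and the condition holds. □

## 5. The space of the $w$-PAS trajectories

In this section, we show that a single point of $\Sigma$ determines a whole trajectory in a stable way, and we describe all limits of trajectories. Let $\mathcal T=\{\gamma_p;\ p\in\mathbb R^n\}$, and let $\overline{\mathcal T}$ be its closure in the uniform norm on $[0,1]$. The *centroid* of a curve $\gamma$ is

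$$\sigma(\gamma)=\int_0^1\gamma(s)\,ds.$$

For $p,q\in\mathbb R^n$, define

$$\gamma_{p,q}(s)=\xi(P_s^p,q),\qquad0\le s\le1.$$

Let $F_1,\dots,F_k$ be the string of $p$. By Proposition 2.1, the restriction of $\gamma_{p,q}$ to $[s_i,s_{i-1}]$ is a $w$-PAS trajectory of the face $F_i$. Thus $\gamma_{p,q}$ is a chain of trajectories of faces, all with the same parameter $q$. Note that $\gamma_{0,q}=\gamma_q$.

**Lemma 5.1.** *For each $p$, the map $q\mapsto\sigma(\gamma_{p,q})$ is a diffeomorphism from $\operatorname{lin}\Sigma^p$ onto $\operatorname{ri}\Sigma^p$.*

**Proof.** The map takes values in $\Sigma^p$. Since $H$ is bounded, we may differentiate under the integral sign, and the derivative is

$$\bar H=\int_0^1H(P_s^p,q)\,ds.$$

We have $a^{\mathrm T}\bar Ha=0$ if and only if $a^{\mathrm T}x$ is constant on $P_s^p$ for almost every $s$. This happens if and only if $\Sigma^p$ has width zero in the direction $a$. Hence $\bar H$ is positive definite on $\operatorname{lin}\Sigma^p$. The map is therefore injective and a local diffeomorphism, and its image is an open subset of $\operatorname{ri}\Sigma^p$.

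Integrating the first inequality of (2.4) gives

$$h_{\Sigma^p}(q)-q^{\mathrm T}\sigma(\gamma_{p,q})\le\vartheta.$$

If $q\in\operatorname{lin}\Sigma^p$ and $\sigma(\gamma_{p,q})$ is at distance $\rho$ from the relative boundary of $\Sigma^p$, it follows that $\|q\|\le\vartheta/\rho$. So the image is also closed in $\operatorname{ri}\Sigma^p$, and it must be all of $\operatorname{ri}\Sigma^p$. □

We can now prove the main result.

**Theorem 5.1.** *The centroid map is a bijection from $\overline{\mathcal T}$ onto $\Sigma$. There is a constant $C$, depending on the problem and on $w$, such that*

$$\|\sigma(\gamma)-\sigma(\gamma')\|\le\max_{0\le s\le1}\|\gamma(s)-\gamma'(s)\|\le C\|\sigma(\gamma)-\sigma(\gamma')\| \tag{5.1}$$

*for all $\gamma,\gamma'\in\overline{\mathcal T}$. Moreover:*

(a) *The trajectories correspond to the points of $\operatorname{ri}\Sigma$.*

(b) *For each $p$, the curves corresponding to $\operatorname{ri}\Sigma^p$ are the curves $\gamma_{p,q}$, $q\in\mathbb R^n$.*

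(c) *$\gamma_{Rp+q}\to\gamma_{p,q}$ uniformly as $R\to\infty$.*

**Proof.** Statement (a) is Lemma 5.1 with $p=0$. The first inequality of (5.1) is clear.

For the second, fix $s\in[\nu_i,\nu_{i+1}]$. Let $s''$ run through the same interval and put $s'=(s+s'')/2$. By (2.6), $P_{s'}=\frac12P_s+\frac12P_{s''}$. Lemma 3.1 gives

$$H(P_s,q)\preceq64\vartheta^4H(P_{s'},q).$$

The points $s'$ fill an interval of length at least $\Delta/2$. Integrating over it, we obtain

$$H(P_s,q)\preceq\frac{128\vartheta^4}{\Delta}\,\bar H,\qquad\bar H=\int_0^1H(P_{s'},q)\,ds'.$$

The cone $\mathcal K$ is closed and convex, so it contains $\bar H$.

Now consider the map $\sigma(\gamma_q)\mapsto\gamma_q(s)$, defined on $\operatorname{ri}\Sigma$. Its derivative sends $\bar Ha$ to $H(P_s,q)a$. By Lemma 3.3, this derivative has norm at most $C=128\beta\vartheta^4/\Delta$. Since $\operatorname{ri}\Sigma$ is convex and $C$ does not depend on $s$, relation (5.1) holds on $\mathcal T$. It extends to $\overline{\mathcal T}$ by continuity. Hence $\sigma$ is injective on $\overline{\mathcal T}$, and its image is complete. The image lies in $\Sigma$ and contains $\operatorname{ri}\Sigma$, so it equals $\Sigma$.

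By Lemma 2.1, $\gamma_{Rp+q}\to\gamma_{p,q}$ pointwise. The centroids converge by bounded convergence, and (5.1) then makes the convergence uniform. This proves (c) and shows that $\gamma_{p,q}\in\overline{\mathcal T}$. Statement (b) now follows from Lemma 5.1. □

In particular, $\overline{\mathcal T}$ is compact, and it consists exactly of the curves $\gamma_{p,q}$. By compactness, every Hausdorff limit of trajectories is the image of one of these curves.

**Corollary 5.1.** *A path of edges from $P_1$ to $P_0$ along which the objective strictly decreases is a limit of $w$-PAS trajectories if and only if it is a shadow vertex path.*

**Proof.** For $s_i<s<s_{i-1}$, the point $\gamma_{p,q}(s)$ lies in $\operatorname{ri}F_i$. Hence $\gamma_{p,q}$ runs along edges exactly when every $F_i$ is an edge. In that case it is the shadow vertex path of $p$. □

Thus trajectories of faces cannot be joined at will. For example, Black and De Loera [7] show that a generic objective on the $d$-dimensional cross-polytope has $(2^{2d-1}-2)/3$ monotone paths, of which $3^{d-1}-1$ are shadow vertex paths. None of the others is a limit of trajectories, for any fixed choice of weights.

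The next result tells which path is selected by a starting point near a vertex.

**Corollary 5.2.** *Let $v$ be a vertex of $P$. For $u\in\operatorname{ri}P$, put $p_j=-w_j/u_j$ if $v_j=0$, and $p_j=0$ otherwise. For almost every $u$, the string of $p$ is a shadow vertex path through $v$, and the trajectory through $(1-\varepsilon)v+\varepsilon u$ converges uniformly to this path as $\varepsilon\to0$.*

**Proof.** For $x^0=(1-\varepsilon)v+\varepsilon u$, we have $-w(x^0)^{-1}=p/\varepsilon+q+O(\varepsilon)$ with a fixed vector $q$. Since $H$ is bounded, Theorem 5.1(c) shows that the trajectory converges to $\gamma_{p,q}$. This curve passes through $v$, because $P^p=\{v\}$.

The projection of $p$ onto $\operatorname{lin}P$ is the gradient, along $P$, of the function $-\sum_{j:\,v_j=0}w_j\ln u_j$. Since $v$ is a vertex, the Hessian of this function is positive definite on $\operatorname{lin}P$. The projection therefore depends on $u$ by a local diffeomorphism. For almost every $u$, it avoids the finitely many proper subspaces on which the string is not a path of edges. □

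## 6. Length of the $w$-PAS trajectories

In this section, we measure trajectories in the local norm $\|\cdot\|_x$, the usual measure of the work done by a short-step method [13]. Let $x(t)=\xi(P,p-tc)$ and $f(t)=c^{\mathrm T}x(t)$. Since $\|\dot x\|_x^2=c^{\mathrm T}Hc=-\dot f$, the length of the trajectory over a time interval $I$ is

$$\ell(I)=\int_I(-\dot f)^{1/2}\,dt.$$

Let $r(t)$ be the distance from $t$ to the set $\mathcal N(p)$ of breakpoints.

**Lemma 6.1.** *For every bounded interval $I$,*

$$\ell(I)\le\sqrt{2\vartheta}\,\Big(J+\frac54\Big),\qquad\text{where } J=\int_I\frac{dt}{\vartheta+r(t)}.$$

**Proof.** Put $t_0=-\infty$ and $t_{k+1}=\infty$, and let $S(t)=s_i$ for $t_i<t<t_{i+1}$. Take $t$ in this interval, and let $t'$ be a finite endpoint of it. By (2.4) and the definition of $h_P$,

$$(p-tc)^{\mathrm T}x(t)\ge\varphi(s_i)-ts_i-\vartheta,\qquad(p-t'c)^{\mathrm T}x(t)\le\varphi(s_i)-t's_i.$$

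Subtracting, we obtain

$$(t-t')(f(t)-s_i)\le\vartheta. \tag{6.1}$$

Write $\omega=\vartheta+r$. Since $0\le f\le1$, relation (6.1) gives

$$|f-S|\le\min\{1,\vartheta/r\}\le2\vartheta/\omega.$$

The jumps of $S$ have total size one, and they occur where $\omega=\vartheta$. Also $|\dot\omega|=1$ almost everywhere. Writing $f=S+(f-S)$ and integrating the second term by parts, we find

$$\int_I\omega\,(-\dot f)\,dt\le\vartheta+4\vartheta+2\vartheta J.$$

By the Cauchy–Schwarz inequality, $\ell(I)^2\le\vartheta J(2J+5)\le2\vartheta(J+5/4)^2$. □

Let $0<\varepsilon\le1$. We call $x^0\in P$ *$\varepsilon$-interior* if $x_j^0\ge\varepsilon\max_{y\in P}y_j$ for all $j$. Let $\ell_\varepsilon(x^0)$ be the length of the trajectory from $x^0$ up to the first time $T\ge0$ at which $f(T)\le\varepsilon$.

**Theorem 6.1.** *Let $x^0$ be $\varepsilon$-interior. Let $k_+$ be the number of breakpoints, in $t>0$, of the optimal value of the parametric program*

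$$\min\{(w(x^0)^{-1}+tc)^{\mathrm T}x;\ x\in P\}.$$

*Then $\ell_\varepsilon(x^0)\le6(k_++1)\sqrt\vartheta\,\ln(2/\varepsilon)$.*

**Proof.** Here $p=-w(x^0)^{-1}$. Applying (2.3) to $x(t)$ and a point $y\in P_0$ gives

$$tf(t)\le\vartheta-p^{\mathrm T}y\le2\vartheta/\varepsilon.$$

Hence $T\le2\vartheta/\varepsilon^2$. On $[0,T]$, the function $r$ has at most $2k_++1$ pieces of slope $\pm1$. Therefore

$$J\le(2k_++1)\ln(1+T/\vartheta)\le(4k_++2)\ln(2/\varepsilon).$$

The result follows from Lemma 6.1, since $5/4\le2\ln2$ and $4\sqrt2\le6$. □

We now determine the worst case. In the rest of this section, the constants implied by $O(\cdot)$ depend only on the problem and on $w$.

Let $F$ be a face on which the objective is not constant. Let $F^+$ and $F^-$ be the faces of $F$ on which the objective is largest and smallest, and put

$$\theta^\pm(F)=\sum_{j\in B(F)\setminus B(F^\pm)}w_j.$$

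For a vector $p$ with string $F_1,\dots,F_k$, define

$$\kappa(p)=\sum_{i=1}^k\Big(\sqrt{\theta^+(F_i)}+\sqrt{\theta^-(F_i)}\Big),\qquad\kappa=\max_p\kappa(p).$$

This is a maximum over the finitely many faces of $\Sigma$. Relation (6.2) in the next proof is a localized form of Theorem 5.5(a) of [1].

**Lemma 6.2.** *Let $F$ be as above, let $\rho\ge1$, and put $M=4/\Delta$. Suppose that, with respect to a vector $a$, the vertices of $F$ have depth at most $\rho$ in $P$ and all other vertices have depth at least $R$. If $M\rho\le\tau_1\le\tau_2\le R/M$, then the curve $\xi(P,a\pm\tau c)$, $\tau_1\le\tau\le\tau_2$, has length*

$$\sqrt{\theta^\pm(F)}\,\ln(\tau_2/\tau_1)+O(1).$$

**Proof.** The two signs are symmetric, so we consider $x=\xi(P,a-\tau c)$. Let $G=F^-$ and $\theta=\theta^-(F)$, and let $s$ be the objective value on $G$. With respect to $a-\tau c$, the depth of a vertex is

- at most $\rho$, if it lies in $G$;
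- between $\Delta\tau/2$ and $2\tau$, if it lies in $F\setminus G$;
- at least $R/2$, if it lies outside $F$.

Write $x=\sum_v\lambda_vv$ as a convex combination of vertices. By the first inequality of (2.4), $\lambda_v=O(1/\tau)$ for $v\in F\setminus G$ and $\lambda_v=O(1/R)$ for $v\notin F$. By the second, $1/x_j=O(\rho)$ for $j\in B(G)$ and $1/x_j=O(\tau)$ for $j\in B(F)$. In particular, $\tau x_j$ lies between two positive constants for $j\in B(F)\setminus B(G)$.

Fix a vertex $v^0$ of $G$, and put

$$d=\sum_{v\in F\setminus G}\lambda_v(v-v^0).$$

Then $a^{\mathrm T}d=O(\rho/\tau)$ and $c^{\mathrm T}d=c^{\mathrm T}x-s+O(1/R)$. The ratio $d_j/x_j$ is $O(\rho/\tau)$ for $j\in B(G)$, it is $1+O(\tau/R)$ for $j\in B(F)\setminus B(G)$, and it is zero for all other $j$. Writing $g(\tau)=c^{\mathrm T}x-s$, we obtain from (2.2) that

$$\tau g(\tau)=\theta+O(\rho/\tau+\tau/R). \tag{6.2}$$

Let $L=\ln(\tau_2/\tau_1)$. Integration by parts and (6.2) give

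$$\int_{\tau_1}^{\tau_2}\tau\,(-g'(\tau))\,d\tau=\theta L+O(1).$$

By the Cauchy–Schwarz inequality, the square of the length is at most $L(\theta L+O(1))$. So the length is at most $\sqrt\theta L+O(1)$.

For the reverse inequality, note that the local norm is the Euclidean norm in the coordinates $\sqrt{w_j}\ln x_j$. For each $j\in B(F)\setminus B(G)$, this coordinate decreases by $\sqrt{w_j}L+O(1)$ between the endpoints. The length is therefore at least $\sqrt\theta L-O(1)$. □

**Theorem 6.2.** *As $\varepsilon\to0$,*

$$\sup\{\ell_\varepsilon(x^0);\ x^0\text{ is }\varepsilon\text{-interior}\}=\kappa\ln(1/\varepsilon)+O(1).$$

**Proof.** *Lower bound.* Fix $p$ with $\kappa(p)=\kappa$, and let $t_i$ and $F_i$ be its breakpoints and string. For large $R$, consider

$$x(t)=\xi(P,Rp-tc),\qquad R(t_1-1)\le t\le R(t_k+1).$$

On this interval all depths are $O(R)$, so $1/x_j(t)=O(R)$ for all $j$ by (2.4). A coordinate that vanishes on $P_0$ is at most a constant times $c^{\mathrm T}x$ on $P$, since this is true at the vertices. Hence $1/c^{\mathrm T}x(t)=O(R)$ as well. If $R=\eta/\varepsilon$ with a small enough constant $\eta>0$, the curve therefore starts at an $\varepsilon$-interior point and stays above the level $\varepsilon$.

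Apply Lemma 6.2 with $F=F_i$, $a=R(p-t_ic)$ and $\rho=1$. The vertices outside $F_i$ have depth at least a fixed multiple of $R$. For a small enough constant $\eta'>0$, the lemma covers the $2k$ intervals given by $M\le|t-Rt_i|\le\eta'R$, and these are disjoint and lie in our time interval. Their total length is $\kappa\ln R+O(1)$.

*Upper bound.* Let $x^0$ be $\varepsilon$-interior and $p=-w(x^0)^{-1}$, so that $\|p\|=O(1/\varepsilon)$. The elements of $\mathcal N(p)$ are the numbers

$$\frac{h_{P_{\nu_{i+1}}}(p)-h_{P_{\nu_i}}(p)}{\nu_{i+1}-\nu_i}.$$

Thus $\mathcal N(p)$ is a Lipschitz function of $p$ in the Hausdorff metric, and all breakpoints are $O(1/\varepsilon)$. By (6.1) with $i=k$, we also have $T=O(1/\varepsilon)$. So there is a number $R_0=O(1/\varepsilon)$, with $R_0\ge1$, such that $r(t)\le R_0$ on $[0,T]$.

By the *band* $[\alpha,\alpha']$ we mean the part of the trajectory on which $\alpha\le r(t)\le\alpha'$. It consists of at most $2N$ intervals on which $r$ has slope $1$ or $-1$. By Lemma 6.1, a band has length $O(1)$ whenever $(\vartheta+\alpha')/(\vartheta+\alpha)=O(1)$. This applies in particular to the band $[0,1]$.

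For vertices $u,u',v$ with $c^{\mathrm T}u\ne c^{\mathrm T}u'$, consider the linear form

$$\phi(q)=\Big(q-\frac{q^{\mathrm T}(u-u')}{c^{\mathrm T}(u-u')}\,c\Big)^{\mathrm T}(u-v).$$

If $t$ is a breakpoint of $q$ with corresponding face $F$, then the depth of any vertex $v$ with respect to $q-tc$ is the value at $q$ of one of these forms. To see this, take $u\in F^+$ and $u'\in F^-$.

The numbers $|\phi(p)|$ cut $[1,R_0]$ into $O(1)$ intervals $[\rho,R]$, none of which has such a number in its interior. It suffices to prove that each corresponding band has length at most $\kappa\ln(R/\rho)+O(1)$. By what was said about bands, we may assume that $R/\rho$ exceeds any given constant.

Let $\hat p$ be the orthogonal projection of $p$ onto the common kernel of those forms for which $|\phi(p)|\le\rho$. There are only finitely many sets of forms, so $\|p-\hat p\|=O(\rho)$. Consequently every $|\phi(\hat p)|$ is either zero or at least $R/2$. Let $\hat t_i$ and $\hat F_i$ be the breakpoints and string of $\hat p$. With respect to $\hat p-\hat t_ic$, the vertices of $\hat F_i$ have depth zero and the others have depth at least $R/2$. With respect to $a=p-\hat t_ic$, these depths are $O(\rho)$ and at least $R/4$, respectively.

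By Lemma 6.2, if $M'$ is a large enough constant, the intervals given by

$$M'\rho\le|t-\hat t_i|\le R/M'$$

have total length at most $\kappa(\hat p)\ln(R/\rho)+O(1)$. The Hausdorff distance between $\mathcal N(p)$ and $\mathcal N(\hat p)$ is $O(\rho)$, and we may take $M'$ so large that it is at most $M'\rho$. These intervals then cover the band $[2M'\rho,R/(2M')]$. The two remaining bands, $[\rho,2M'\rho]$ and $[R/(2M'),R]$, have length $O(1)$. Since $\kappa(\hat p)\le\kappa$, the required bound follows. □

**Corollary 6.1.** *Let all weights equal one, and let $k^*$ be the greatest number of edges in a shadow vertex path for the objective $c$. Then*

$$2k^*\le\kappa\le2\sqrt n\,k^*.$$

**Proof.** Each square root in $\kappa(p)$ lies between $1$ and $\sqrt n$. A small perturbation of $p$ cannot reduce the number of breakpoints, and a generic perturbation turns the string into a shadow vertex path. Hence every string has at most $k^*$ faces, and some string has exactly $k^*$. □

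There are combinatorial $d$-cubes with a two-dimensional projection having $2^d$ vertices [3]. For a suitable objective on such a cube, $\kappa\ge2^d$. By contrast, for the central path the coefficient of $\ln(1/\varepsilon)$ is at most $\sqrt n$.

## 7. Remarks

The paper [1] requires only the optimal face to be bounded. In that case one may add a constraint $c^{\mathrm T}x\le\bar s$, with $\bar s$ above the optimal value, to obtain a bounded problem. The new slack variable is constant on each level set, so the curves $\xi(P_s,p)$ with $s\le\bar s$ do not change. Theorem 5.1 thus describes the parts of the trajectories below any fixed level. Our results also cover the dual affine scaling trajectories of an inequality-form problem with a bounded, full-dimensional feasible region, since that problem is in standard form when written in terms of its slacks.

The weights were fixed throughout. The polytope $\Sigma$, the criterion of Theorem 4.1 and the set of limiting edge paths do not depend on them, but our Lipschitz constants do. The primal–dual affine scaling trajectories of [1, Section 7] arise by fixing $p=0$ and varying $w$. We do not know a corresponding description of the closure of that family.

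Finally, all our results concern continuous trajectories. Theorems 6.1 and 6.2 are not iteration bounds for the discrete algorithm, whose iterates do not remain on a single trajectory.

## References

[1] I. Adler and R.D.C. Monteiro, "Limiting behavior of the affine scaling continuous trajectories for linear programming problems," *Mathematical Programming* 50 (1991) 29–51.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[3] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics* 223 (1999) 57–90.

[4] E.R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* 36 (1986) 174–182.

[5] D.A. Bayer and J.C. Lagarias, "The nonlinear geometry of linear programming I, II," *Transactions of the American Mathematical Society* 314 (1989) 499–581.

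[6] L.J. Billera and B. Sturmfels, "Fiber polytopes," *Annals of Mathematics* 135 (1992) 527–549.

[7] A.E. Black and J.A. De Loera, "Monotone paths on cross-polytopes," arXiv:2102.01237.

[8] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[9] S. Gass and T. Saaty, "The computational algorithm for the parametric objective function," *Naval Research Logistics Quarterly* 2 (1955) 39–45.

[10] B. Grünbaum, *Convex Polytopes*, 2nd ed. (Springer, New York, 2003).

[11] M.M. Kapranov, B. Sturmfels and A.V. Zelevinsky, "Quotients of toric varieties," *Mathematische Annalen* 290 (1991) 643–655.

[12] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research* 14 (1989) 97–146.

[13] Yu.E. Nesterov and M.J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* 2 (2002) 333–361.

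[14] A.F. Pir and F. Sottile, "Some more geometry in the secondary fan," arXiv:1807.05919.

[15] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[16] R.J. Vanderbei, M.S. Meketon and B.A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* 1 (1986) 395–407.
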